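# The Best Approximate Inverses in Rohn's Perturbation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Rohn's componentwise bounds for a perturbed square linear system depend on two matrices $R$ and $M$ that stand in for exact inverses. Such matrices exist precisely when $\varrho(|A_c^{-1}|\Delta)<1$, and under this condition we determine how good the bounds can be made. On the side of a component that faces away from zero, the exact inverses, which give the Hansen–Bliek–Rohn bounds, are optimal. On the other side they can be beaten. Rank-one corrections of $A_c^{-1}$ suffice, and the limit of improvement is found by at most two linear programs. If some pair keeps the component above half of its positive nominal value, an optimal $R$ comes explicitly from Cramer's rule. We also give a spectral radius test whose enclosure lies within the bounds of all pairs $R,M$. It is exact for sufficiently small perturbations if the nominal solution and the relevant row of $A_c^{-1}$ have no zero entries.

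**Keywords:**
Interval linear equations, Hansen–Bliek–Rohn bounds, optimal preconditioning, Cramer's rule.

---

Rohn [11] bounded the solutions of $Ax=b$, where $|A-A_c|\le\Delta$ and $|b-b_c|\le\delta$, in terms of matrices $R$ and $M$ meant to approximate $A_c^{-1}$ and $(I-|A_c^{-1}|\Delta)^{-1}$. His theorem, however, allows $R$ to be far from $A_c^{-1}$. We ask whether a deliberately inexact pair can give better bounds than the exact one, and what the best pair gives.

Notation: absolute values and inequalities are entrywise, $\varrho$ is the spectral radius, and $e_i$ is the $i$th unit vector. We fix $n\ge2$ and an index $i$, and let $J$ be the set of the other indices. For a matrix $P$, the symbol $P_j$ denotes its $j$th row, and $P_J$, $P_{\bullet J}$, $P_{JJ}$, $P_{Ji}$, $P_{iJ}$ denote the corresponding submatrices. We put $C=A_c^{-1}$, $c=Cb_c$ and assume throughout that $\varrho(|C|\Delta)<1$.

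The set $\Sigma$ of all solutions is described by $|A_cx-b_c|\le\Delta|x|+\delta$ (Oettli and Prager [7]). The range $X=\{x_i: x\in\Sigma\}$ is a continuous image of a compact convex set of data, so it is a compact interval containing $c_i$.

Call a pair $(R,M)$ *admissible* if $M\ge0$ and $MG+I\le M$, where $G=|I-RA_c|+|R|\Delta$. By [8], our assumption is equivalent to the existence of such a pair. Put

$$\begin{aligned}
q&=|Rb_c|+|R|\delta, \qquad m=M_{ii},\qquad r=(I-RA_c)_{ii},\qquad h=(M-MG-I)_{ii},\\
\alpha&=1+(|r|-r)m+h,\qquad \beta=2m-1-(|r|+r)m-h,\\
x^\pm&=m(Rb_c)_i\pm\big((Mq)_i-m|Rb_c|_i\big),\\
L(R,M)&=\min\{x^-/\alpha,\,x^-/\beta\},\qquad U(R,M)=\max\{x^+/\alpha,\,x^+/\beta\}.
\end{aligned}$$

It is proved in [11] that an admissible pair satisfies $\varrho(G)<1$, $\beta\ge\alpha\ge1$ and $X\subseteq[L(R,M),U(R,M)]$.

For a vector $w$ with $w_i=0$ define

$$R_w=(I-we_i^T)C,\qquad G_w=|w|e_i^T+|R_w|\Delta .$$

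Call $w$ *admissible* if $\varrho(G_w)<1$. Then $R_w$ and $M_w=(I-G_w)^{-1}$ form an admissible pair, whose bounds we denote by $L_w,U_w$. The exact inverses correspond to $w=0$, and $L_0,U_0$ are the Hansen–Bliek–Rohn bounds [1], [10]. The assumption $c_i\ge0$ below costs nothing, since $b_c$ may be replaced by $-b_c$.

**Theorem 1.** *Let $c_i\ge0$.*

*(a) For every admissible pair there is an admissible $w$ with $[L_w,U_w]\subseteq[L(R,M),U(R,M)]$.*

*(b) Every admissible pair satisfies $U(R,M)\ge U_0$.*

*(c) The supremum of $L(R,M)$ over all admissible pairs equals the supremum of*

$$\Phi=\min\{(c_i-\gamma)/(1-\kappa),\ (c_i-\gamma)/(1+\kappa)\} \tag{1}$$

*over all $u,v\in\mathbb R^J$ satisfying $\kappa<1$ and $(p\Delta)_j\le u_j$ for $j\in J$, where*

$$p=|C_i|+\sum_{j\in J}|u_jC_j-v_jC_i|,\qquad \kappa=(p\Delta)_i+\sum_{j\in J}|v_j|,\qquad \gamma=p\delta+\sum_{j\in J}|u_jc_j-v_jc_i| .$$

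*It can be found by at most two linear programs with $O(n^2)$ variables and constraints.*

*(d) If $L_0>0$ and neither $c$ nor $C_i$ has a zero entry, then either $L_0=\min X$, or $L_w>L_0$ for some admissible $w$.*

**Proof.** Parts 1)–3) do not use the sign of $c_i$.

1) We begin by isolating what the argument of [11] needs. Let $(R,M)$ be admissible, and let $\xi\in\mathbb R$ and $y\ge0$ satisfy $y_i=|\xi|$ and

$$y_J\le(Gy+q)_J,\qquad |(1-r)\xi-(Rb_c)_i|\le(Gy+|R|\delta)_i-|r||\xi|. \tag{2}$$

We claim that $L(R,M)\le\xi\le U(R,M)$. From (2),

$$y+(\xi-|\xi|)e_i\le Gy+q+\big((Rb_c-|Rb_c|)_i+r\xi-|r||\xi|\big)e_i .$$

Multiply by the row $M_i\ge0$. Since $M(I-G)-I\ge0$, we have $M_i(I-G)y\ge(1+h)|\xi|$, and therefore

$$(1+h)|\xi|+m(\xi-|\xi|)+m(|r||\xi|-r\xi)\le x^+ .$$

The left-hand side equals $\alpha\xi$ for $\xi\ge0$ and $\beta\xi$ for $\xi<0$. Hence $\xi\le U(R,M)$. Changing the signs of $\xi$ and $b_c$ preserves (2) and yields the lower bound.

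2) We now describe $L_w$ and $U_w$. For $j\in J$, $t\in\mathbb R$ and $y\ge0$ put

$$F_j(t,y)=|t|y_i+|c_j-tc_i|+|C_j-tC_i|(\Delta y+\delta).$$

With $q_w=|R_wb_c|+|R_w|\delta$ we have $F_j(w_j,y)=(G_wy+q_w)_j$.

Suppose that $\varrho((G_w)_{JJ})<1$. For each $s\ge0$ there is then a unique vector $y=y_w(s)\ge0$ with $y_i=s$ and $y_j=F_j(w_j,y)$ for $j\in J$. It satisfies

$$|C_i|(\Delta y_w(s)+\delta)=\gamma_w+\kappa_ws, \tag{3}$$

where

$$u_w^T=(G_w)_{iJ}(I-(G_w)_{JJ})^{-1},\qquad \kappa_w=(G_w)_{ii}+u_w^T(G_w)_{Ji},\qquad \gamma_w=|C_i|\delta+u_w^T(q_w)_J$$

are nonnegative. The number $1-\kappa_w$ is the Schur complement of the $JJ$ block in $I-G_w$. By block inversion, $w$ is admissible if and only if $\varrho((G_w)_{JJ})<1$ and $\kappa_w<1$.

For admissible $w$, block inversion also gives $m=1/(1-\kappa_w)$ and $(M_w)_{iJ}=mu_w^T$. Moreover $r=h=0$, so $\alpha=m(1-\kappa_w)$, $\beta=m(1+\kappa_w)$ and $x^\pm=m(c_i\pm\gamma_w)$. Consequently

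$$[L_w,U_w]=\{\xi:\ |\xi-c_i|\le\gamma_w+\kappa_w|\xi|\}, \tag{4}$$

and $L_w$ is the unique root of the increasing function $\xi+\kappa_w|\xi|-c_i+\gamma_w$.

3) To prove (a), let $(R,M)$ be admissible and put $P=RA_c$, $K=I-P_{JJ}$. Since $|K|\le G_{JJ}$ and $\varrho(G)<1$, the matrix $P_{JJ}$ is nonsingular. Define

$$w_J=-P_{JJ}^{-1}P_{Ji},\qquad w_i=0,\qquad S=(R_w)_J=C_J-w_JC_i .$$

From $R=PC$ we get $R_J=P_{JJ}S$. Thus

$$S=KS+R_J,\qquad w_J=Kw_J-P_{Ji}. \tag{5}$$

Suppose that $(G_w)_{JJ}=|S|\Delta_{\bullet J}$ has spectral radius $\sigma\ge1$, with a Perron vector $g$. By (5), $\sigma g\le\sigma|K|g+|R_J|\Delta_{\bullet J}\,g$. Hence $g\le G_{JJ}g$, which contradicts $\varrho(G)<1$. So $\varrho((G_w)_{JJ})<1$.

Take any $\xi$ with $|\xi-c_i|\le\gamma_w+\kappa_w|\xi|$, and put $y=y_w(|\xi|)$, $d=\Delta y+\delta$. By (5),

$$y_J=|w_J||\xi|+|Sb_c|+|S|d\le|K|y_J+|P_{Ji}||\xi|+|R_Jb_c|+|R_J|d,$$

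which is the first inequality in (2).

By (3), $|\xi-c_i|\le|C_i|d$. So there is a vector $b$ with $|b-b_c|\le d$ such that $z=Cb$ has $z_i=\xi$. Then $z_J=w_J\xi+Sb$, whence $|z_J|\le y_J$. The $i$th row of $Pz=Rb$ now gives

$$|(1-r)\xi-(Rb_c)_i|\le|P_{iJ}|y_J+|R_i|d,$$

which is the second inequality in (2). By part 1), $\xi\in[L(R,M),U(R,M)]$.

Admissibility of $(R,M)$, the vector $w$ and the number $\kappa_w$ do not depend on $b_c$ and $\delta$. If $\kappa_w\ge1$, the conclusion just reached, applied to $b_c=\delta=0$ and $\xi=1$, would give $1\in[0,0]$. Hence $\kappa_w<1$, the vector $w$ is admissible, and (a) follows from (4).

We shall repeatedly use the following consequence. *If $y\ge0$, $y_i=|\xi|$ and*

$$|\xi-c_i|\le|C_i|(\Delta y+\delta),\qquad y_j\le F_j(t,y)\quad(j\in J,\ t\in\mathbb R), \tag{6}$$

*then $\xi\in[L(R,M),U(R,M)]$ for every admissible pair.* Indeed, for admissible $w$, taking $t=w_j$ gives $y_J\le(G_wy+q_w)_J$, so $y\le y_w(|\xi|)$. Then $\xi\in[L_w,U_w]$ by (3) and (4), and (a) applies.

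4) To prove (b), take $y=M_0(|c|+|C|\delta)$ and $d=\Delta y+\delta$. Then $y=|c|+|C|d$ and $U_0=y_i=c_i+|C_i|d$. The triangle inequality gives

$$F_j(t,y)=|t|c_i+|c_j-tc_i|+\big(|t||C_i|+|C_j-tC_i|\big)d\ \ge\ |c_j|+|C_j|d=y_j .$$

Thus (6) holds for $\xi=U_0$.

5) We turn to (c). For admissible $w$, the choice $u=u_w$, $v_j=u_jw_j$ gives $(p\Delta)_j=u_j$ for $j\in J$, $\kappa=\kappa_w$ and $\gamma=\gamma_w$. It is therefore feasible, with $\Phi=L_w$. By (a), $\sup L\le\sup\Phi$.

Conversely, let $(u,v)$ satisfy all constraints strictly. Then $u>0$, and for $w_j=v_j/u_j$ the constraints on $u$ read $u^T>(G_w)_{iJ}+u^T(G_w)_{JJ}$. Hence $\varrho((G_w)_{JJ})<1$ and $u\ge u_w$, so that $\kappa_w\le\kappa<1$ and $\gamma_w\le\gamma$. Thus $w$ is admissible. As (1) is nonincreasing in $\kappa$ and $\gamma$, we have $L_w\ge\Phi$.

A strictly feasible point is obtained from $v=0$ and $u^T=u_0^T+\varepsilon(1,\dots,1)(I-(G_0)_{JJ})^{-1}$ with small $\varepsilon>0$. The constraints are convex, so every feasible point is a limit of strictly feasible ones. By continuity, $\sup L\ge\sup\Phi$.

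The linear programs come from the Charnes–Cooper substitution. Replace the first term $|C_i|$ of $p$ by $\omega|C_i|$, with a new variable $\omega\ge0$. Then $p,\kappa,\gamma$ are convex, piecewise linear and positively homogeneous in $(\omega,u,v)$. Maximize $\omega c_i-\gamma$ subject to $(p\Delta)_j\le u_j$ for $j\in J$ and

$$\kappa\le\omega,\qquad\omega+\kappa\le1 .$$

If the maximum is positive, it equals $\sup\Phi$ by rescaling. (Points with $\kappa=\omega$ are again limits of strictly feasible ones.) Otherwise $\Phi=(c_i-\gamma)/(1-\kappa)\le0$ throughout the original feasible set, and $\sup\Phi$ is obtained by replacing the two displayed constraints with $\omega-\kappa\ge1$. Both problems become linear after introducing one variable for each absolute value.

6) To prove (d), put $\xi=L_0$, $y=y_0(\xi)$ and $d=\Delta y+\delta$. Then $c_i=\xi+|C_i|d$ and $y_J=|c_J|+|C_J|d$. Let $D$ be the diagonal matrix with $D_{ll}=\operatorname{sgn}C_{il}$, and let $z=c-CDd$. We have $z_i=\xi$ and $|A_cz-b_c|=d$.

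If $|z_j|=y_j$ for every $j\in J$ with $\Delta e_j\ne0$, then $d=\Delta|z|+\delta$. So $z\in\Sigma$ and $L_0=\min X$.

Otherwise choose $j\in J$ with $\Delta e_j\ne0$ and $|z_j|\neq y_j$, and put $t=c_j/c_i\ne0$. Then

$$y_j-F_j(t,y)=\big(|C_j|+|t||C_i|-|C_j-tC_i|\big)d\ge0 .$$

Equality would force $c_jC_{il}C_{jl}\le0$ whenever $d_l>0$, hence $z_j=(\operatorname{sgn}c_j)y_j$, contrary to the choice of $j$. Thus $F_j(t,y)<y_j=F_j(0,y)$. By convexity, $F_j(\varepsilon t,y)<y_j$ for $0<\varepsilon\le1$.

For small $\varepsilon$ the vector $w=\varepsilon te_j$ is admissible, by continuity of the spectral radius. We have $y_J\ge(G_wy+q_w)_J$, strictly in position $j$. Hence $y\ge y_w(\xi)$, again strictly in position $j$. Since $|C_i|\Delta e_j>0$, (3) gives $\gamma_w+\kappa_w\xi<|C_i|d=c_i-\xi$, that is, $L_w>\xi$. □

The limits set by Theorem 1 can be passed on both sides. For $\tau\ne c_i$, let $B(\tau)$ be $A_c$ with its $i$th column replaced by $b_c-\tau A_ce_i$, and let $E(\tau)$ be $\Delta$ with its $i$th column replaced by $\delta+|\tau|\Delta e_i$. Since $CB(\tau)$ is the unit matrix with $i$th column replaced by $c-\tau e_i$, the rows of $B(\tau)^{-1}$ are

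$$(B(\tau)^{-1})_i=C_i/\mu,\qquad (B(\tau)^{-1})_j=C_j-(c_j/\mu)C_i\quad(j\in J),\qquad\text{where }\mu=c_i-\tau. \tag{7}$$

Define

$$\begin{aligned}
\theta(\tau)&=\varrho\big(|B(\tau)^{-1}|E(\tau)\big),\\
T&=\{c_i\}\cup\{\tau\ne c_i:\ \theta(\tau)\ge1\},\\
\eta&=\min\{|c_jC_{il}/C_{jl}|:\ j\in J,\ 1\le l\le n,\ C_{jl}\ne0\}.
\end{aligned}$$

The number $\eta$ does not depend on $\Delta$ and $\delta$. It is positive exactly when $c_J$ and $C_i$ have no zero entries.

**Theorem 2.** *(a) Every admissible pair satisfies $X\subseteq T\subseteq[L(R,M),U(R,M)]$. Moreover, for any vector $\hat x$, the set $T-\hat x_i$ lies within the bounds that any admissible pair gives for the residual system, whose right-hand side has center $b_c-A_c\hat x$ and radius $\delta+\Delta|\hat x|$.*

*(b) The sets $T$ and $X$ coincide within $[c_i-\eta,c_i+\eta]$. In particular, $T=X$ if this interval contains $[L_0,U_0]$, which for $\eta>0$ holds for all sufficiently small $\Delta$ and $\delta$.*

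**Proof.** The point $c_i$ belongs to $X$, so we consider $\tau\ne c_i$ and omit the argument of $B,E,\theta$.

1) For a vector $x$ with $x_i=\tau$, define $z$ by $z_J=x_J$, $z_i=-1$. Then

$$Bz=A_cx-b_c,\qquad E|z|=\Delta|x|+\delta. \tag{8}$$

If $x\in\Sigma$, this gives $|z|\le|B^{-1}|E|z|$, hence $\theta\ge1$. So $X\subseteq T$.

2) Let $\theta\ge1$, let $g$ be a Perron vector of $|B^{-1}|E$, and put $d=Eg$. If $g_i=0$, then $d=\Delta g$, and (7) gives first $|C_i|d=0$ and then $\theta g=|C|\Delta g$. This contradicts $\varrho(|C|\Delta)<1$. We may therefore take $g_i=1$.

Put $y_J=g_J$ and $y_i=|\tau|$, so that $d=\Delta y+\delta$. By (7), $|C_i|d=\theta|\mu|\ge|\tau-c_i|$, and for all $j\in J$ and $t\in\mathbb R$,

$$\theta y_j=|C_j-(c_j/\mu)C_i|d\le|C_j-tC_i|d+\theta|c_j-t\mu|\le\theta F_j(t,y).$$

Thus (6) holds for $\xi=\tau$, and $\tau\in[L(R,M),U(R,M)]$.

3) Let $B',E'$ be the matrices of the residual system at the point $\tau-\hat x_i$, and let $Q=I-(\hat x-\hat x_ie_i)e_i^T$. Comparing columns, we find $B'=BQ$ and $E'\ge E|Q|$. Hence

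$$\theta\le\varrho(|Q||B'^{-1}|E)=\varrho(|B'^{-1}|E|Q|)\le\varrho(|B'^{-1}|E').$$

Part 2), applied to the residual system, completes the proof of (a).

4) Let $0<|\mu|\le\eta$. Then $c_J$ and $C_i$ have no zero entries, and $|C_{jl}|\le|c_jC_{il}/\mu|$ for all $j\in J$ and all $l$. By (7),

$$B^{-1}=D'|B^{-1}|D, \tag{9}$$

where $D,D'$ are diagonal with $D_{ll}=\operatorname{sgn}C_{il}$, $D'_{ii}=\operatorname{sgn}\mu$ and $D'_{jj}=-\operatorname{sgn}(c_j\mu)$ for $j\in J$.

If $\tau\in T$, take $g$ and $d$ as in part 2). Then $B^{-1}Dd=\theta D'g$. So $z=-(\operatorname{sgn}\mu)D'g$ satisfies $z_i=-1$ and $|Bz|=d/\theta\le E|z|$. By (8), $\tau\in X$. The last sentence of (b) follows from (a), because $L_0$ and $U_0$ tend to $c_i$ as $\Delta,\delta\to0$. □

For $\tau=0$, the matrix $B(0)$ is the one in the numerator of Cramer's rule. It leads to a closed formula and to an explicit optimal pair.

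**Theorem 3.** *Let $c_i>0$ and $\theta(0)<1$; the latter holds whenever $L(R,M)>0$ for some admissible pair. With $B=B(0)$ and $E=E(0)$, put*

$$g=(I-|B^{-1}|E)^{-1}\big(|B^{-1}A_ce_i|+|B^{-1}|\Delta e_i\big),\qquad\lambda=1/g_i,\qquad w^*=c/c_i-e_i .$$

*Then $L(R,M)\le\lambda\le\min X$ for every admissible pair. If $w^*$ is admissible, as it is whenever $\lambda>c_i/2$, then $L_{w^*}=\lambda$, so $(R_{w^*},M_{w^*})$ is an optimal pair for the lower bound. If $c_i\le\eta$, then $\lambda=\min X$.*

**Proof.** 1) The remark on $\theta(0)$ follows from Theorem 2(a). By the same statement, $\theta(0)<1$ implies $0\notin X$. Hence $x_i>0$ for each $x\in\Sigma$. Given such an $x$, put $z_i=1/x_i$ and $z_J=-x_J/x_i$. Then

$$|Bz-A_ce_i|=|A_cx-b_c|/x_i\le E|z|+\Delta e_i .$$

Therefore $(I-|B^{-1}|E)|z|\le|B^{-1}A_ce_i|+|B^{-1}|\Delta e_i$, which gives $|z|\le g$. In particular, $g_i>0$ and $x_i\ge\lambda$.

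2) Put $y_i=\lambda$ and $y_J=\lambda g_J$, so that $d=\Delta y+\delta=\lambda(Eg+\Delta e_i)$. By (7), the equation defining $g$ becomes

$$c_i=\lambda+|C_i|d,\qquad y_j=|w_j^*|\lambda+|C_j-w_j^*C_i|d=F_j(w_j^*,y)\quad(j\in J). \tag{10}$$

For each $t$ it follows that

$$y_j\le|t|\lambda+|C_j-tC_i|d+|w_j^*-t|(\lambda+|C_i|d)=F_j(t,y).$$

So (6) holds for $\xi=\lambda$, and $L(R,M)\le\lambda$ for every admissible pair.

3) We have $(G_{w^*})_{JJ}=(|B^{-1}|E)_{JJ}$, and this matrix has spectral radius less than one. By (10), $y=y_{w^*}(\lambda)$, and (3) gives $\gamma_{w^*}+\kappa_{w^*}\lambda=c_i-\lambda$. Thus $\lambda>c_i/2$ implies $\kappa_{w^*}<1$, that is, admissibility of $w^*$. Whenever $w^*$ is admissible, the same equation shows that $L_{w^*}=\lambda$.

4) If $c_i\le\eta$, then (9) holds for $\tau=0$. The vector $x=c-CDd$ has $x_i=\lambda$ and

$$x_j=w_j^*\lambda-(C_j-w_j^*C_i)Dd=(\operatorname{sgn}c_j)y_j\quad(j\in J).$$

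Hence $|A_cx-b_c|=d=\Delta|x|+\delta$, so $x\in\Sigma$ and $\lambda=\min X$. □

As an example, take $i=1$, $0<\varepsilon<1$ and

$$A_c=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad b_c=\begin{pmatrix}2\\0\end{pmatrix},\qquad\Delta=\begin{pmatrix}0&\varepsilon\\0&\varepsilon\end{pmatrix},\qquad\delta=0 .$$

Here $X=[1-\varepsilon,1+\varepsilon]$, whereas $L_0=(1-2\varepsilon)/(1-\varepsilon)$ and $U_0=1/(1-\varepsilon)$. For $\varepsilon=2/5$, the pair

$$R_{w^*}=\begin{pmatrix}1/2&1/2\\0&-1\end{pmatrix},\qquad M_{w^*}=\begin{pmatrix}3&2\\5&5\end{pmatrix}$$

raises the lower bound from $1/3$ to the exact value $3/5$.

For $\varepsilon\ge2/3$, condition (6) holds with $\xi=L_0$ and $y_2=1/(1-\varepsilon)$. No pair then improves either bound, although both diverge as $\varepsilon\to1$. In particular, the assumption $L_0>0$ cannot be dropped from Theorem 1(d). On the other hand, $\theta(\tau)=\varepsilon(|\tau|+|2-\tau|)/|2\tau-2|$, so $T=X$ for every $\varepsilon$.

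We do not claim that $T$ is an interval, and this is not needed in computation. Because $X$ is an interval, every $\tau>c_i$ outside $T$ is an upper bound for $X$. Bisection between $c_i$ and a point beyond $U_0$ maintains $\tau_1\in T$ and $\tau_2\notin T$, at $O(n^3)$ operations per step. Then $\max X<\tau_2\le U(R,M)+(\tau_2-\tau_1)$ for every admissible pair. Lower bounds are obtained in the same way. The bound $\lambda$ needs no iteration and costs $O(n^3)$ operations for one component.

The interval $[L_0,U_0]$ is the exact range of $x_i$ for the system preconditioned by $A_c^{-1}$ [1], [10], so no method that works only with that system can improve it. Hladík [2] pointed out that the standard methods for the preconditioned system all share the endpoint farther from zero. Theorem 1(b) shows that no other admissible pair can improve this endpoint. That statement, and part 3) of the proof of Theorem 2, are in the spirit of Neumaier's results on the optimality of the midpoint inverse [6, Section 4.1]. Linear programming was used by Kearfott [5] to choose preconditioners for a Gauss–Seidel step.

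Several ingredients of Theorem 2 are known. Cutting off slices of an enclosure is the idea of the shaving method [3], spectral tests of unsolvability are studied in [4], and the exactness of the spectral test of regularity under a sign pattern such as (9) goes back to [9]. To our knowledge, the determination of the best pairs $(R,M)$, the inclusion of $T$ in the bounds of all pairs, and the exactness conditions in terms of $\eta$ are new.

**References**

1. Hansen, E. R.: Bounding the solution of interval linear equations. SIAM J. Numer. Anal. **29** (1992), 1493–1503.
2. Hladík, M.: A new operator and method for solving interval linear equations. arXiv:1306.6739.
3. Hladík, M., Horáček, J.: A shaving method for interval linear systems of equations. In: Parallel Processing and Applied Mathematics, Lecture Notes in Computer Science, Springer, 2014, 573–581.
4. Horáček, J., Horáček, J., Hladík, M.: Detecting unsolvability of interval linear systems. In: TNC'18, Trusted Numerical Computations, Kalpa Publications in Computing **8** (2018), 54–69.
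5. Kearfott, R. B.: Preconditioners for the interval Gauss–Seidel method. SIAM J. Numer. Anal. **27** (1990), 804–822.
6. Neumaier, A.: Interval Methods for Systems of Equations. Cambridge University Press, Cambridge, 1990.
7. Oettli, W., Prager, W.: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math. **6** (1964), 405–409.
8. Rex, G., Rohn, J.: A note on checking regularity of interval matrices. Linear and Multilinear Algebra **39** (1995), 259–262.
9. Rohn, J.: Systems of linear interval equations. Linear Algebra Appl. **126** (1989), 39–78.
10. Rohn, J.: Cheap and tight bounds: The recent result by E. Hansen can be made more efficient. Interval Computations **4** (1993), 13–21.
11. Rohn, J.: A perturbation theorem for linear equations. Technical Report V-1103, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague, 2011.
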